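# Near-Optimal Search Segmentation Mechanisms for Arbitrary Independent Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online marketplace often chooses which sellers a buyer sees, but leaves prices to the sellers. Zheng and Srikant showed that under multinomial logit demand, a quality threshold maximizes the resulting equilibrium revenue. We study this problem for a unit-demand buyer whose values for the $n$ products and the outside option are independent, with arbitrary distributions of finite monopoly revenue. We give a threshold mechanism whose worst equilibrium earns at least $1/52$ of the best equilibrium revenue of any display set, even when coarse correlated equilibria are allowed. The mechanism also earns an $\Omega(1/\log n)$ fraction of the revenue of a platform that sets all prices itself, and this order is optimal. We extend the logarithmic guarantee to forward-looking sellers with finite inventories, who face a sequence of independent buyers with known, possibly different, distributions. A display schedule fixed in advance achieves it in every equilibrium. Independence cannot be dropped. Under mixed logit demand with a common display set, the loss can be linear in $n$, and the optimal equilibrium revenue is NP-hard to estimate within a factor of $n^{1-\varepsilon}$.

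## 1 Introduction

Online platforms differ in how much of a transaction they control. A ride-sharing platform sets the fare. A marketplace for lodging or retail goods usually leaves prices to its sellers, and decides only which of them appear in a buyer's search results. These regimes are known as the *full control model* and the *discriminatory control model* [1]. Under discriminatory control, a longer list makes it more likely that the buyer finds a product she likes, but it also sharpens price competition.

Zheng and Srikant [1] resolved this trade-off for multinomial logit (MNL) demand: revenue is maximized by displaying the products whose quality exceeds a threshold. Their proof rests on a closed form for the logit equilibrium. They asked what happens under other demand models, and in dynamic markets where sellers have limited capacity. They also solved the full control problem, which invites a third question: *how much revenue does a platform give up by not setting prices?*

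In this paper, we address these questions for independent values with arbitrary distributions, assuming only that monopoly revenues are finite. This setting contains MNL, independent probit, and the Perloff–Salop model [9] with asymmetric sellers. It allows atoms and irregular distributions. There is then no formula for the equilibrium, and a pure equilibrium need not exist. We therefore prove bounds that hold in all coarse correlated equilibria.

Our mechanism is still a threshold rule. The platform fixes a value level $t$ and ranks the sellers by the revenue each could extract from a buyer who values its product above $t$. It goes down this ranking until the probability that no displayed product exceeds $t$ has fallen to about $1/e$. Each displayed seller can then secure a certain revenue even if its rivals give their products away.

The main step is to show that no other display set does much better, in any equilibrium. We do this with a single inequality, valid for every distribution of prices, that bounds revenue in terms of what sellers could earn by deviating. Revenue that is $\lambda$ times our benchmark forces deviation payoffs that are exponential in $\lambda$. In equilibrium, deviation payoffs do not exceed revenue, so $\lambda=O(1)$. Under full control they are at most $n$ times the benchmark, so $\lambda=O(\log n)$.

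The closest work after [1] is by Etesami [2], who adds inventories to the MNL model. His sellers post the one-shot equilibrium price in every period, whatever their remaining stock. Our sellers may save stock for later buyers and react to each other's past actions. Section 7 discusses other related work and the origins of the tools we use.

Our contributions are as follows.

- For independent values, the worst equilibrium of a threshold mechanism is within a factor of $52$ of the best equilibrium of any display set (Theorem 2). In the model of [1] with arbitrary i.i.d. noise, ranking by quality alone gives a factor of $156$ (Theorem 3).
- For independent values, the worst-case ratio between full control and discriminatory control is $\Theta(\log n)$. It lies between $(1-o(1))\ln n$ and $(7.5+o(1))\ln n$ (Theorem 4).
- The ratio remains $\Theta(\log n)$ with finite inventories, forward-looking sellers, and independent buyers with known distributions. It does not depend on the horizon, the inventories or the range of values (Theorem 5).
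- For mixed MNL demand with a common display set, the ratio is $\Theta(n)$, and the optimal equilibrium revenue is NP-hard to estimate within $n^{1-\varepsilon}$ (Theorem 6).

## 2 Preliminaries

There are $n$ sellers $\mathbb S=\{1,\dots,n\}$, each with one product and no production cost. A representative buyer wants at most one product. Her value for product $i$ is $v_i$, and her value for the outside option is $v_0$.

Except in Section 6, we assume that $v_0,\dots,v_n$ are **independent** real random variables with known distributions, and that each monopoly revenue
$$M_i\triangleq\sup_{\pi\ge0}\ \pi\Pr(v_i-\pi>v_0)$$
is finite. The model of [1] is the case $v_i=\theta_i+\xi_i$, with qualities $\theta_1\ge\dots\ge\theta_n\ge\theta_0=0$ and i.i.d. Gumbel noise $\xi_i$.

The platform announces a display set $S\subseteq\mathbb S$. The sellers in $S$ then post prices $p_i\ge0$ without seeing the values, and we put $p_0=0$. The buyer chooses an alternative in $S\cup\{0\}$ that maximizes $v_i-p_i$, breaking ties by any fixed measurable rule. The revenues of seller $i$ and of the market are
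$$r_i(S,\mathbf p)\triangleq p_i\Pr(i\text{ is chosen}),\qquad re(S,\mathbf p)\triangleq\sum_{i\in S}r_i(S,\mathbf p).$$
Letting $\pi$ increase to $p_i$ shows that $r_i(S,\mathbf p)\le p_i\Pr(v_i-p_i\ge v_0)\le M_i$.

As in [1], the platform wants to maximize $re$, and the display set does not depend on the prices. Otherwise the platform could dictate prices by threatening to remove sellers. The revenue under full control is
$$\mathrm{OPT}\triangleq\sup_{S,\mathbf p}\ re(S,\mathbf p).$$

## 3 Bertrand Competition Game

In this section, we fix the display set $S$ and bound its equilibrium revenue from both sides. Let $\sigma$ be a distribution over price vectors, independent of the values. Its revenue and its total *deviation payoff* are
$$re(S,\sigma)\triangleq\mathbb E_{\mathbf p\sim\sigma}\,re(S,\mathbf p),\qquad dev(S,\sigma)\triangleq\sum_{i\in S}\sup_{\pi\ge0}\ \mathbb E_{\mathbf p\sim\sigma}\,r_i(S,(\pi,\mathbf p_{-i})).$$
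We call $\sigma$ an *equilibrium* if no seller gains by switching to a fixed price. This is the notion of coarse correlated equilibrium, and it includes all pure and mixed Nash equilibria. Mixed equilibria exist, for example, when the values are bounded and atomless [22].

For the lower bound, let $\Delta_i(S)\triangleq v_i-\max_{j\in(S\cup\{0\})\setminus\{i\}}v_j$. At price $\pi$, seller $i$ is chosen whenever $\Delta_i(S)>\pi$, whatever its rivals charge. Define the *secure revenue*
$$G(S)\triangleq\sum_{i\in S}\sup_{\pi\ge0}\ \pi\Pr(\Delta_i(S)>\pi).$$
Every equilibrium then satisfies
$$G(S)\le dev(S,\sigma)\le re(S,\sigma).\tag{1}$$

For the upper bound, we need a benchmark. For a level $t\in\mathbb R$, let
$$F_0(t)\triangleq\Pr(v_0\le t),\qquad x_i(t)\triangleq\Pr(v_i>t),\qquad m_i(t)\triangleq\sup_{\pi\ge0}\ \pi\Pr\big(v_i-\pi>\max\{v_0,t\}\big).$$
Seller $i$ can earn $m_i(t)$ when no rival offers utility above $t$. The number $x_i(t)$ bounds how often it offers such utility itself. Treating these as the profit and size of a knapsack item, we define
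$$L(t)\triangleq\max\Big\{\sum_{i}y_im_i(t):\ \sum_iy_ix_i(t)\le1,\ \mathbf y\in[0,1]^n\Big\},\qquad B\triangleq\sup_tL(t).\tag{2}$$
We also write $\Lambda_S(t)\triangleq\sum_{i\in S}x_i(t)$, $\Phi_S(t)\triangleq\sum_{i\in S}m_i(t)$ and $U\triangleq\max_{i\in S}(v_i-p_i)$.

**Lemma 1.** *For all $S$, $\sigma$, $t$ and $d\ge0$:*

1. $\max_iM_i\le B\le\sum_iM_i$;
2. $\Phi_S(t)\le B\max\{1,\Lambda_S(t)\}$;
3. $\Phi_S(t)\ge d\,F_0(t)\,\Lambda_S(t+d)$;
4. $dev(S,\sigma)\ge\Pr(U\le t)\,\Phi_S(t)$, *where $\mathbf p\sim\sigma$.*

The proof is in Appendix A. If $B=0$, all revenues vanish, so we assume $B>0$. The next lemma is the central inequality of the paper. It does not require $\sigma$ to be an equilibrium.

**Lemma 2.** *For all $S$ and $\sigma$, every $\alpha\in(0,1)$ and every integer $\kappa\ge2$,*
$$\frac{re(S,\sigma)}B\le\frac1\alpha+\frac1{1-\alpha}\cdot\frac{\kappa^2}{\kappa-1}\left(\frac{dev(S,\sigma)}B\right)^{1/\kappa}.\tag{3}$$

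The idea is to look at the level $\tau$ where $\Lambda_S$ crosses $1$. Revenue can be much larger than $B$ only if the best offer $U$ is often far below $\tau$. Parts 2 and 3 of Lemma 1 force $\Phi_S$ to grow exponentially as the level moves down from $\tau$. By part 4, such weak offers make deviations very profitable. The proof is in Appendix B.

**Theorem 1.** *Every equilibrium $\sigma$ of every display set $S$ satisfies $re(S,\sigma)\le19B$.*

*Proof.* Let $c=re(S,\sigma)/B$. By (1), and by (3) with $\kappa=4$ and $\alpha=1/4$, we have $c\le4+\frac{64}9c^{1/4}$. This fails at $c=19$, because $19^{1/4}<2.1$. Dividing both sides by $c$ shows that it fails for all larger $c$ as well. ∎

## 4 Near-Optimal Segmenting Mechanisms

We now find a display set whose secure revenue is a constant fraction of $B$. We compare it first with other display sets and then with full control.

### 4.1 Revenue Maximization

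The *index* of seller $i$ at level $t$ is $\rho_i(t)\triangleq m_i(t)/x_i(t)$. If $x_i(t)=0$, then $m_i(t)=0$ and we set $\rho_i(t)=0$. A *threshold set* at level $t$ consists of the first $k$ sellers in non-increasing order of index, for some $k$.

By considering the event that all rivals of a seller have values at most $t$, we get
$$G(S)\ge V_t(S)\triangleq\sum_{i\in S}m_i(t)\prod_{j\in S\setminus\{i\}}(1-x_j(t)).\tag{4}$$

**Lemma 3.** *At every level $t$, some threshold set $S$ satisfies $V_t(S)\ge L(t)/e$.*

The proof, in Appendix C, stops just before or just after $\prod_{j\in S}(1-x_j(t))$ falls below $1/e$.

The **threshold mechanism** has two steps:

- Choose a level $t$ with $L(t)\ge0.995B$. The slack is there only because the supremum in (2) may not be attained.
- Display the threshold set $S^*$ at this level that maximizes $V_t$.

**Theorem 2.** *Suppose the values are independent, with finite monopoly revenues. For every equilibrium $\sigma^*$ of $S^*$, and every equilibrium $\sigma$ of any display set $S$,*
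$$re(S^*,\sigma^*)\ \ge\ G(S^*)\ \ge\ \frac{0.995}{e}B\ \ge\ \frac1{52}\,re(S,\sigma).$$
*If all distributions have finite, explicitly listed supports, then $B$ and $S^*$ can be computed in polynomial time.*

*Proof.* The inequalities follow from (1), (4), Lemma 3 and Theorem 1, since $19e/0.995<52$.

Now let the supports be finite. From one support point up to the next, each $x_i$ is constant and each $m_i$ is non-increasing, so $L$ is non-increasing. Below all support points, including those of $v_0$, $L$ is constant. It thus suffices to try the support points and one smaller level. At each level, $m_i(t)$ is the maximum of $0$ and the numbers $a\Pr(v_i-\max\{v_0,t\}\ge a)$, where $a$ ranges over the possible values of $v_i-\max\{v_0,t\}$. Finally, (2) is a fractional knapsack problem. ∎

The bounds also apply to sellers who learn and never converge. If each seller's average regret vanishes, the empirical price distribution satisfies $G(S)\le dev\le re+o(1)$. The proofs of Theorems 1 and 2 then give the same bounds on average revenue, up to $o(1)$.

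When products differ only in quality, the quality-order mechanism of [1] is itself near-optimal, whatever the noise.

**Theorem 3.** *Let $v_i=\theta_i+\xi_i$, where $\theta_1\ge\dots\ge\theta_n\ge\theta_0=0$ and $\xi_0,\dots,\xi_n$ are i.i.d. with any distribution that gives finite monopoly revenues. For some $k^*$, every equilibrium of $\{1,\dots,k^*\}$ earns at least $1/156$ of the revenue of every equilibrium of every display set.*

*Proof.* Write $S^*=\{i_1<\dots<i_k\}$ and $[k]=\{1,\dots,k\}$. Couple the markets $S^*$ and $[k]$ by giving seller $i_\ell$ in the first and seller $\ell$ in the second the same noise, and using the same $\xi_0$. Each quality rises by an amount in $[0,\theta_1]$, so $\Delta_\ell([k])\ge\Delta_{i_\ell}(S^*)-\theta_1$.

For any prices $\pi_\ell\ge0$, the events $\{\Delta_{i_\ell}(S^*)>\pi_\ell\}$ are disjoint. Hence
$$\sum_\ell\pi_\ell\Pr\big(\Delta_{i_\ell}(S^*)>\pi_\ell\big)\le\theta_1+\sum_\ell(\pi_\ell-\theta_1)^+\Pr\big(\Delta_\ell([k])>\pi_\ell-\theta_1\big)\le\theta_1+G([k]).$$
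Also $G(\{1\})\ge\theta_1/2$, because $\Pr(\xi_1\ge\xi_0)\ge1/2$. Therefore $G(S^*)\le2G(\{1\})+G([k])$, and one of $\{1\}$ and $[k]$ has secure revenue at least $G(S^*)/3$. The result follows from (1) and Theorem 2. ∎

### 4.2 Comparison with Full Control

Prices chosen by the platform need not form an equilibrium, but Lemma 2 still applies to them.

**Theorem 4.** *Suppose the values are independent, with finite monopoly revenues. Then*
$$\mathrm{OPT}\le\Big(1+\sqrt{e(\ln n+4)}\Big)^2B.$$
*Consequently, every equilibrium of $S^*$ earns at least $\mathrm{OPT}/((7.5+o(1))\ln n)$. Conversely, there are markets with independent values in which every equilibrium of every display set earns at most $\mathrm{OPT}/((1-o(1))\ln n)$.*

*Proof.* Let $\sigma$ be concentrated on one price vector. By Lemma 1, $dev(S,\sigma)\le\sum_iM_i\le nB$. For $\kappa=\max\{2,\lceil\ln n\rceil\}$ we have $n^{1/\kappa}\le e$ and $\kappa^2/(\kappa-1)\le\kappa+2\le\ln n+4$. Minimizing (3) over $\alpha$ gives the bound on $\mathrm{OPT}$. The guarantee for $S^*$ follows from Theorem 2, since $e^2/0.995<7.5$.

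For the converse, let $n\ge3$ and $v_0=0$, and let $v_1,\dots,v_n$ be exponential with mean $1$. At price $\pi$, seller $i$ earns $\pi e^{-\pi}\,\mathbb E[e^{-Z}]$, where $Z\ge0$ is the buyer's best utility from the other alternatives. Price $1$ is thus strictly dominant. In every equilibrium all prices equal $1$ almost surely, and revenue is at most $1$.

Under full control, display everyone at the common price $\ln n-\ln\ln n$. A sale occurs with probability $1-(1-\frac{\ln n}n)^n\ge1-\frac1n$. ∎

Up to a constant, MNL is already a worst case. When all $\theta_i=0$, the formulas in [1] give Nash revenue at most $1$ for every display set, and $\mathrm{OPT}=W(n/e)\sim\ln n$, where $W$ is the Lambert function.

## 5 Extensions to Dynamic Markets with Limited Capacity

Buyers now arrive in periods $h=1,\dots,T$. Buyer $h$ has values $v_0^h,\dots,v_n^h$ as in Section 2. Buyers are independent, and their distributions are known but may differ. Seller $i$ starts with $c_i\ge1$ units, and unsold units are worthless.

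The platform announces a *display schedule* $S^1,\dots,S^T$. In period $h$, the sellers in $S^h$ that still have stock post nonnegative prices, and the buyer chooses. Strategies may depend on the whole past and on random signals. We require only that the history and the current prices be jointly independent of the current buyer's values.

An *equilibrium* is a strategy profile in which no seller can raise its expected total revenue by switching to another strategy at the outset. This includes all Nash, subgame perfect and Markov perfect equilibria. The benchmark $\mathrm{OPT}_{\rm dyn}$ is the optimal expected revenue of a platform that adaptively chooses both displays and prices, with the same inventories.

Inventories create a new difficulty. A seller that is saving a scarce unit for a valuable buyer could offer it cheaply to spoil a rival's sale. Secure revenue guards against this in every period, which is too pessimistic, since each such sale uses up a unit. We will guard against some rivals and charge the damage done by the others to their inventories.

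Consider one period, and let $\mu_i\ge0$ be a shadow cost for a unit of seller $i$. A *plan* is a set $S$ with suggested prices $\pi_i\ge\mu_i$ for $i\in S$. A rival $j\in S\setminus\{i\}$ is *near* for $i$ if $\mu_j<2n\pi_i$, and *far* otherwise. Let
$$z_i\triangleq\Pr\big(v_i-\pi_i>v_j\text{ for }j=0\text{ and every rival }j\text{ that is near for }i\big).\tag{5}$$
The *value* of the plan is $\sum_{i\in S}(\pi_i-\mu_i)z_i$. We compare it with the best revenue from sales above given price floors $\boldsymbol\lambda$:
$$\Pi(\boldsymbol\lambda)\triangleq\sup_{S,\mathbf p}\sum_{i\in S:\ p_i>\lambda_i}r_i(S,\mathbf p).$$
This function is non-increasing in $\boldsymbol\lambda$. Put $g\triangleq\lceil\log_2(2n)\rceil$ and $K\triangleq16g$.

**Lemma 4.** *For every $\boldsymbol\mu\ge0$, some plan has value at least $\Pi(K\boldsymbol\mu)/(17K)$.*

The idea is to split the sales as in Lemma 2, but with a separate level for each price scale. The proof is in Appendix D.

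**Theorem 5.** *In the dynamic market above, there is a display schedule under which every equilibrium has expected revenue at least*
$$\frac{\mathrm{OPT}_{\rm dyn}}{576\,\lceil\log_2(2n)\rceil}.$$
*The order $\log n$ is optimal, already for $T=1$.*

*Proof.* We build the schedule backwards, using a recursion of the kind introduced in [19]. Set $J_i^{T+1}=0$. For $h=T,\dots,1$, let $\mu_i^h=J_i^{h+1}/c_i$, and let $(S^h,\boldsymbol\pi^h)$ be the plan of Lemma 4 for buyer $h$ and shadow costs $\boldsymbol\mu^h$. Set
$$J_i^h=J_i^{h+1}+(\pi_i^h-\mu_i^h)z_i^h\quad\text{for }i\in S^h,$$
and $J_i^h=J_i^{h+1}$ otherwise. Write $J=\sum_iJ_i^1$ and $\bar\mu_i=J_i^1/c_i$. Then $\bar\mu_i\ge\mu_i^h$ for all $h$.

*Full control earns at most $18KJ$.* Under any policy, the sales in which a seller $i$ receives at most $K\bar\mu_i$ bring in at most $\sum_ic_iK\bar\mu_i=KJ$. The expected revenue from the other sales in period $h$ is at most
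$$\Pi^h(K\bar{\boldsymbol\mu})\le\Pi^h(K\boldsymbol\mu^h)\le17K\sum_i(J_i^h-J_i^{h+1}),$$
where $\Pi^h$ is the function $\Pi$ for buyer $h$. Summing over $h$ gives $\mathrm{OPT}_{\rm dyn}\le18KJ$.

*Every equilibrium earns at least $J/2$.* Suppose seller $i$ posts $\pi_i^h$ whenever it is displayed and has stock, while the others use arbitrary strategies. Let $Q^h$ be its stock at the start of period $h$, and $R^h$ its revenue in that period. Let $D^h=\bar\mu_j/(2n)$ if buyer $h$ buys from a seller $j\ne i$, and $D^h=0$ otherwise. The inventory constraints give $\sum_hD^h\le J/(2n)$ on every sample path. We claim that
$$\mathbb E\Big[R^h+D^h+\frac{Q^{h+1}}{c_i}J_i^{h+1}\ \Big|\ \text{history before }h\Big]\ge\frac{Q^h}{c_i}J_i^h.\tag{6}$$

This is immediate if $i\notin S^h$ or $Q^h=0$. Otherwise, the expression inside the expectation equals
$$\frac{Q^h}{c_i}J_i^{h+1}+(\pi_i^h-\mu_i^h)\mathbf 1\{i\text{ sells}\}+D^h.$$
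The event in (5) has conditional probability $z_i^h$. On this event, the buyer buys from $i$ or from a far rival $j$. In the second case $D^h\ge\mu_j^h/(2n)\ge\pi_i^h$. The last two terms are nonnegative, so their expectation is at least $(\pi_i^h-\mu_i^h)z_i^h=J_i^h-J_i^{h+1}$. Since $Q^h\le c_i$, this proves (6).

Taking expectations in (6) and summing over $h$ shows that seller $i$ earns at least $J_i^1-J/(2n)$. It must earn at least this much in equilibrium. Summing over $i$, the equilibrium revenue is at least $J/2\ge\mathrm{OPT}_{\rm dyn}/(36K)$.

Optimality of the order follows from Theorem 4. ∎

## 6 Limits under Mixed MNL Demand

In a mixed MNL market there are finitely many buyer types $b$, with weights $w_b>0$ and qualities $\theta_{ib}\ge\theta_{0b}=0$. The type is drawn with probability proportional to its weight, and $v_i=\theta_{ib}+\xi_i$ with i.i.d. standard Gumbel noise. One display set and one price vector serve all types. The values are now correlated through the type.

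Displaying only the seller with the largest $M_i$ always earns at least $\mathrm{OPT}/n$. For mixed MNL demand, this is essentially the best possible guarantee.

**Theorem 6.** *Consider mixed MNL markets with a common display set.*

*(a) For every $n$, there is a market with $n$ sellers and $2n$ types in which every equilibrium of every display set earns at most $9\,\mathrm{OPT}/n$.*

*(b) Fix $\varepsilon>0$, and let weights and qualities be rational numbers written in binary. It is NP-hard to estimate the maximum equilibrium revenue over display sets within a factor of $n^{1-\varepsilon}$, whichever equilibrium is selected for each set.*

In (a), the displayed seller with the widest appeal always prefers a very low price, which wipes out the revenue of the others. Part (b) adapts the graph-product reduction for unit-demand pricing in [20]. Both proofs are in Appendix E.

## 7 Related Work

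Banerjee et al. [3] study how a platform should segment a two-sided market when prices clear supply and demand. Zheng and Srikant [1] replace market clearing with Bertrand competition under MNL demand. For the Nash equilibrium of that model their result is exact, while ours is approximate and covers all independent values. Etesami [2] gives a constant-competitive online algorithm for identical MNL buyers, measured against the best display policy, and a logarithmic approximation for segmenting heterogeneous buyers. He also shows that no constant ratio is possible for adversarial heterogeneous arrivals. Theorem 5 assumes known distributions and is measured against full control.

Several papers examine other ways to shape competition. Light et al. [4] study which quality levels a platform should admit and disclose. Essaidi et al. [5] work with independent values, as we do, and ask when admitting only the cheapest sellers helps a consumer who must buy. Li [7] studies consumer surplus when displays depend on the buyer's values, and Yang et al. [8] let exposure depend on prices. Cachon et al. [6] compare centralized and decentralized pricing for service providers with private costs. We know of no earlier distribution-free revenue guarantee for price-independent displays under Bertrand competition.

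For symmetric sellers, the link between markups and the tail of the value distribution goes back to Perloff and Salop [9] and was developed by Gabaix et al. [10]. Nadav and Piliouras [11] show that no-regret play can sustain prices above Nash levels in Bertrand games. Theorem 1 limits what such play can earn. Dynamic price competition with finite inventories is studied in [12, 13], without a platform choosing displays.

Several of our tools adapt known ones. The knapsack (2) resembles the ex ante relaxations of Bayesian pricing [14, 15]. The split of sales at a level is in the spirit of core–tail decompositions [16]. Part 4 of Lemma 1 is the deviation argument used for first-price auctions [17]. Random thinning to isolate one seller is familiar from unique coverage [18]. The recursion in Theorem 5 follows the linear value-function approximation of Rusmevichientong et al. [19], which was designed for a single decision maker.

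## 8 Conclusion and Future Work

For independent values with finite monopoly revenues, a threshold rule is within a constant factor of the best display set, regardless of which equilibrium the sellers reach. Leaving prices to the sellers costs a factor of $\Theta(\log n)$ in the worst case. The same order holds with finite inventories and forward-looking sellers when the buyers' distributions are known. With correlated values and a common display set, the cost can be linear in $n$.

We have not optimized the constants, and we have not studied social welfare or the running time of the dynamic construction. Other open directions are sellers with several products, and the kinds of correlation under which the logarithmic guarantee survives.

## A Proof for Lemma 1

1. Each unit vector is feasible in (2), so $m_i(t)\le B$. As $t\to-\infty$, $m_i(t)$ increases to $M_i$. This gives $M_i\le B$, and also $L(t)\le\sum_iM_i$.

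2. In (2), take $y_i=1/\max\{1,\Lambda_S(t)\}$ for $i\in S$, and $y_i=0$ otherwise.

3. If $v_0\le t$ and $v_i>t+d$, then $v_i-d>\max\{v_0,t\}$. By independence, $m_i(t)\ge dF_0(t)x_i(t+d)$. Sum over $i\in S$.

4. Consider the event that $v_j-p_j\le t$ for all $j\in S\setminus\{i\}$. It is independent of $(v_0,v_i)$ and has probability at least $\Pr(U\le t)$. On this event, seller $i$ sells at a fixed price $\pi$ whenever $v_i-\pi>\max\{v_0,t\}$. Its deviation payoff is therefore at least $\Pr(U\le t)\,m_i(t)$. Sum over $i\in S$. ∎

## B Proof for Lemma 2

If $|S|\le1$, then $re(S,\sigma)\le B$ by Lemma 1. So let $|S|\ge2$. The function $\Lambda_S$ is non-increasing and right-continuous, with limits $|S|$ and $0$. Hence $\tau=\inf\{t:\Lambda_S(t)\le1\}$ is finite, $\Lambda_S(\tau)\le1$, and $\Lambda_S(t)>1$ for all $t<\tau$.

*Step 1: splitting the revenue.* Suppose the buyer chooses $i$ at a price $p_i>0$. Then $v_i-p_i=U\ge v_0$. We distinguish two cases.

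- If $(1-\alpha)p_i>\tau-U$, then $v_i-\alpha p_i>\max\{v_0,\tau\}$. For each $\mathbf p$, the expected revenue from such sales is at most
$$\sum_{i\in S}p_i\Pr\big(v_i-\alpha p_i>\max\{v_0,\tau\}\big)\le\frac{\Phi_S(\tau)}\alpha\le\frac B\alpha.$$
- Otherwise, the payment is at most $(\tau-U)^+\mathbf 1\{v_0\le U\}/(1-\alpha)$.

Since $v_0$ is independent of $U$, we obtain
$$re(S,\sigma)\le\frac B\alpha+\frac{\mathbb E[Y]}{1-\alpha},\qquad Y\triangleq(\tau-U)^+F_0(U).\tag{7}$$

*Step 2: growth below $\tau$.* Fix $s<\tau$ and $0<d<(\tau-s)/\kappa$. Put $s_j=s+jd$ for $j=0,\dots,\kappa$. All these levels lie below $\tau$, so $\Lambda_S(s_j)>1$. For $j<\kappa$, parts 3 and 2 of Lemma 1 give
$$\Phi_S(s_j)\ge dF_0(s)\Lambda_S(s_{j+1}),\qquad\Lambda_S(s_j)\ge\Phi_S(s_j)/B.$$
We apply these two inequalities alternately and finish with $\Lambda_S(s_\kappa)>1$. This gives $\Phi_S(s)\ge B(dF_0(s)/B)^\kappa$. Letting $d$ increase to $(\tau-s)/\kappa$, we get
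$$\Phi_S(s)\ge B\left(\frac{(\tau-s)F_0(s)}{\kappa B}\right)^\kappa.\tag{8}$$

*Step 3: the tail of $Y$.* Let $y_0=\kappa B\,(dev(S,\sigma)/B)^{1/\kappa}$. For $y>0$, let $A_y=\{s<\tau:(\tau-s)F_0(s)\ge y\}$. By (8) and part 4 of Lemma 1, every $s\in A_y$ satisfies $\Pr(U\le s)\le(y_0/y)^\kappa$. Therefore
$$\Pr(Y\ge y)=\Pr(U\in A_y)\le\sup_{s\in A_y}\Pr(U\le s)\le(y_0/y)^\kappa,$$
where the supremum over an empty set is $0$. Integrating,
$$\mathbb E[Y]\le y_0+\int_{y_0}^\infty(y_0/y)^\kappa\,dy=\frac{\kappa}{\kappa-1}\,y_0.$$
Substituting into (7) proves (3). ∎

## C Proof for Lemma 3

Drop $t$ from the notation, relabel the sellers so that $\rho_1\ge\dots\ge\rho_n$, and write $[k]=\{1,\dots,k\}$. If $\prod_{j\le n}(1-x_j)\ge1/e$, then $V([n])\ge\sum_im_i/e\ge L/e$.

Otherwise, let $k$ be the first index with $\prod_{j\le k}(1-x_j)<1/e$. Choose $\eta\in[0,1)$ so that
$$(1-\eta x_k)\prod_{j<k}(1-x_j)=1/e.$$
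Put $u_j=x_j$ for $j<k$ and $u_k=\eta x_k$. Every $u_j$ is less than $1$, so we may define $w_j=u_j/(1-u_j)$. Expanding (4), with $V(\varnothing)=0$, gives
$$\eta V([k])+(1-\eta)V([k-1])=\sum_{i\le k}\rho_iu_i\prod_{j\le k,\ j\ne i}(1-u_j)=\frac1e\sum_{i\le k}\rho_iw_i.$$
We have $w_i\ge x_i$ for $i<k$, and $\sum_{i\le k}w_i\ge-\sum_{i\le k}\ln(1-u_i)=1$. Hence
$$\sum_{i\le k}\rho_iw_i\ge\rho_k+\sum_{i<k}(\rho_i-\rho_k)x_i.$$
The right side is at least $L$. Indeed, every $\mathbf y$ that is feasible in (2) satisfies
$$\sum_iy_im_i=\rho_k\sum_iy_ix_i+\sum_iy_i(\rho_i-\rho_k)x_i\le\rho_k+\sum_{i<k}(\rho_i-\rho_k)x_i.$$
Thus one of $V([k-1])$ and $V([k])$ is at least $L/e$. ∎

## D Proof for Lemma 4

Let $P$ be the supremum of the values of all plans. We show that $\Pi(K\boldsymbol\mu)\le16KP$. This proves the lemma when $\Pi(K\boldsymbol\mu)>0$, and the empty plan suffices otherwise.

Fix $S$ and $\mathbf p$, and let $I=\{i\in S:p_i>K\mu_i\}$. We may assume $I\ne\varnothing$. For $i\in I$, let $\ell_i$ be the integer power of two with $\ell_i/2<p_i\le\ell_i$, and define
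$$A_i=\{j\in\mathbb S:K\mu_j\le\ell_i\},\qquad\tau_i=\inf\{t:\Lambda_{A_i}(t)\le1/2\}.$$
Since $i\in A_i$, the level $\tau_i$ is finite. Moreover, $\Lambda_{A_i}(\tau_i)\le1/2$, and $\Lambda_{A_i}(t)>1/2$ for $t<\tau_i$. Put
$$\varphi_i=\Pr\big(v_i-p_i/2>\max\{v_0,\tau_i\}\big),\qquad X=\sum_{i\in I}p_i\varphi_i,\qquad C=\max_{i\in I}\ \ell_iF_0(\tau_i-\ell_i/4).$$

*Step 1: $\sum_{i\in I}r_i(S,\mathbf p)\le X+C$.* Suppose $i\in I$ is chosen. Then $v_i-p_i=U\ge v_0$, so $v_i-p_i/2>v_0$. The sales in which also $v_i-p_i/2>\tau_i$ contribute at most $X$.

In every other sale, $U\le\tau_i-p_i/2\le\tau_i-\ell_i/4$. Let $\ell(U)$ be the largest $\ell_j$ among those $j\in I$ with $U\le\tau_j-\ell_j/4$, or $0$ if there is none. The payment in such a sale is at most $\ell(U)\mathbf 1\{v_0\le U\}$. Its expectation given $U$ is $\ell(U)F_0(U)\le C$.

*Step 2: $C\le8KP$.* Take an $i$ that attains $C$, and write $A,\tau,\ell$ for $A_i,\tau_i,\ell_i$. Let $s=\tau-\ell/4$ and $d=\ell/(8g)$. Since $s+gd<\tau$, we have $\Lambda_A(s+gd)>1/2$. On the other hand, $\Lambda_A(s)\le n\le2^{g-1}$. Hence some $t\in\{s,s+d,\dots,s+(g-1)d\}$ satisfies
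$$\Lambda_A(t+d)\ge\Lambda_A(t)/2.$$

Display each $j\in A$ independently with probability $y=1/(2\Lambda_A(t))<1$, and suggest the price $d$. This is a plan with margins at least $d/2$, because $\mu_j\le\ell/K=d/2$. For a displayed seller $j$, the event in (5) occurs if $v_0\le t$, $v_j>t+d$, and no other displayed seller has value above $t$. By independence and the union bound, the expected value of the plan is at least
$$\frac d2\,F_0(t)\cdot y\Lambda_A(t+d)\cdot\big(1-y\Lambda_A(t)\big)\ge\frac\ell K\,F_0(s)\cdot\frac14\cdot\frac12=\frac C{8K}.$$

*Step 3: $X\le8KP$.* Mark each integer power of two independently with probability $1/(8g)$. Display $j\in I$ if $\ell_j$ is marked and the open interval $(\mu_j/n,\,K\mu_j)$ contains no marked power.

Since $nK\le2^{g-1}\cdot16g\le2^{4g}$, this interval contains at most $4g$ powers of two. It does not contain $\ell_j$, because $\ell_j\ge p_j>K\mu_j$. Thus $j$ is displayed with probability at least $\frac1{8g}\cdot\frac12=\frac1K$. Suggest the price $\pi_j=p_j/2$, so that $\pi_j-\mu_j\ge p_j/4$.

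Suppose $i$ and $j$ are both displayed, and $j$ is near for $i$. Then $\mu_j<np_i\le n\ell_i$. The power $\ell_i$ is marked and exceeds $\mu_j/n$, so it must be at least $K\mu_j$. In other words, $j\in A_i$.

Consequently, with probability at least $1-\Lambda_{A_i}(\tau_i)\ge1/2$, all rivals that are near for $i$ have values at most $\tau_i$. This event is independent of $(v_0,v_i)$, so $z_i\ge\varphi_i/2$. The expected value of the plan is at least
$$\sum_{i\in I}\frac1K\cdot\frac{p_i}4\cdot\frac{\varphi_i}2=\frac X{8K}.$$

The three steps give $\sum_{i\in I}r_i(S,\mathbf p)\le16KP$. Taking the supremum over $S$ and $\mathbf p$ completes the proof. ∎

## E Proof for Theorem 6

Let $\theta_{\max}$ be the largest quality. Under MNL demand, a seller's revenue from each type decreases in its price beyond $\theta_{\max}+2$. Prices may thus be restricted to a compact interval, and every display set has a mixed equilibrium [22].

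We do not normalize the weights, and we rescale money so that the noise is $\eta\xi_i$ for some $\eta>0$. Both changes multiply all revenues by a common factor. The two constructions use a base $\beta\ge4$ and have total weight $w\le4\beta^n$. Put $\delta=\beta^{-n-1}$, so that $\delta w\le4/\beta$.

Let $Z=\eta(\max_i\xi_i-\min_i\xi_i)$, where $i$ ranges over $0,\dots,n$. Call the buyer *regular* if $Z<\delta$. If a regular buyer of type $b$ chooses $i\in S\cup\{0\}$, then
$$\theta_{ib}-p_i>\theta_{jb}-p_j-\delta\quad\text{for all }j\in S\cup\{0\}.\tag{9}$$
Since $\mathbb E[\xi_i^2]<2$, we have $\mathbb E[Z^2]\le4(n+1)\eta^2$. No buyer pays more than $\theta_{\max}+Z$. Irregular buyers therefore have probability at most $\mathbb E[Z^2]/\delta^2$, and at any prices they contribute revenue at most $w(\theta_{\max}/\delta^2+1/\delta)\,\mathbb E[Z^2]$. We choose $\eta$ so that both bounds are at most $1/\beta$. This takes a number of bits polynomial in $n$ and $\log\beta$.

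**Part (a).** The types are $b\in\{\pm1,\dots,\pm n\}$. Let $\theta_{ib}=\beta^b$ if $i\ge|b|$, and $\theta_{ib}=0$ otherwise. Type $b$ has weight $a_b\beta^{-b}$, where $a_b=1$ for $b>0$ and $a_b=1+|b|/n$ for $b<0$. We fix $n$ and let $\beta\to\infty$. All $o(1)$ terms are uniform over display sets and prices.

Under full control, display everyone at prices $p_i=\beta^i/2$. By (9), each regular buyer of type $b>0$ buys from seller $b$. Hence $\mathrm{OPT}\ge n/2-o(1)$.

Next consider any seller $i$ with price $p$. Let $b_0$ be the smallest type with $|b_0|\le i$ and $\beta^{b_0}>p-\delta$. Applying (9) with $j=0$ gives
$$r_i\le\beta^{b_0}\sum_{b\ge b_0}a_b\beta^{-b}+\delta w+\frac1\beta=a_{b_0}+o(1).\tag{10}$$
If there is no such type, then $r_i=o(1)$.

Now take an equilibrium of a nonempty set $S$. Let $j=\max S$ and $u=\beta^{-j}$. Seller $j$ is the only displayed seller with positive quality for type $-j$. By charging $u-\delta$, it secures $1+j/n-o(1)$. By (10), its revenue is always at most $1+j/n+o(1)$, and it is at most $1+(j-1)/n+o(1)$ when $p_j>2u$. Therefore $\Pr(p_j>2u)=o(1)$. Total revenue never exceeds $2n+o(1)$, so this event contributes $o(1)$.

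Suppose instead that $p_j\le2u$. Since $\theta_{ib}\le\theta_{jb}$ for all $i\in S$, (9) shows that every regular buyer pays less than $2u+\delta$. Those with $|b|>j$ pay less than $\delta$. The types with $|b|\le j$ have total weight at most $(2+o(1))\beta^j$. Hence the equilibrium revenue is at most $4+o(1)$, which is at most $9\,\mathrm{OPT}/n$ for large $\beta$.

**Part (b).** Zuckerman [21] proved that, for each fixed $\varepsilon'>0$, it is NP-hard to estimate the independence number $\operatorname{ind}(H)$ of a $\nu$-vertex graph $H$ within a factor of $\nu^{1-\varepsilon'}$.

Given $H$, let $k=\lceil6/\varepsilon\rceil$. Form the graph $H^k$ on $k$-tuples of vertices, in which two tuples are adjacent if they are adjacent in some coordinate. A set of tuples is independent exactly when all its coordinate projections are, so $\operatorname{ind}(H^k)=\operatorname{ind}(H)^k$.

Number the tuples $1,\dots,n$, where $n=\nu^k$, and let $\beta=4n$. Each tuple gives one seller and one type. Type $b$ has weight $\beta^b$. Let $\theta_{ib}=\beta^{-b}$ if $i=b$ or $i$ is adjacent to $b$, and $\theta_{ib}=0$ otherwise.

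If $S$ is independent, each $i\in S$ secures at least $1/4$ from type $i$ by charging $\beta^{-i}/2$. For an upper bound, fix any display set and prices. Irregular buyers and sales of zero-quality products contribute at most $2$ in total. The remaining sales are of two kinds.

- *Sales to an adjacent type.* Fix a coordinate and an ordered pair $(x,y)$ of adjacent vertices of $H$. Consider the types with $x$ and the displayed sellers with $y$ in that coordinate. At most $kν^2$ such groups cover all these sales. Within a group, let $p$ be the lowest price. By (9), a regular buyer of type $b$ who buys in the group pays less than $p+\delta$ and has $\beta^{-b}>p-\delta$. If $b_0$ is the largest such type, the group yields at most $\beta^{-b_0}\sum_{b\le b_0}\beta^b+2\delta w\le4$.

- *Sales by seller $b$ to type $b$.* Those at prices $p_b\le3\beta^{-b-1}$ yield at most $3n/\beta\le1$ in total. Let $I$ be the set of other sellers who make such a sale with positive probability. Each $b\in I$ has $p_b<\beta^{-b}+\delta$, and so earns at most $2$ from type $b$. If $b<i$ were adjacent members of $I$, then (9) would give $p_b<p_i+\delta<\beta^{-b-1}+2\delta\le3\beta^{-b-1}$, a contradiction. So $I$ is independent.

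Under any selection of equilibria, the optimal revenue $R$ therefore satisfies
$$\tfrac14\operatorname{ind}(H)^k\le R\le2\operatorname{ind}(H)^k+4k\nu^2+3\le9k\nu^2\operatorname{ind}(H)^k.$$
After taking $k$-th roots, an estimate of $R$ within $n^{1-\varepsilon}$ gives an estimate of $\operatorname{ind}(H)$ within $(36k\nu^2)^{1/k}\nu^{1-\varepsilon}$. For large $\nu$ this is at most $\nu^{1-\varepsilon/2}$, which completes the reduction. ∎
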